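# When Polyhedral Gauß–Seidel Converges in Any Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gräser and Sander proved that cyclic line minimization along finitely many directions converges for closed, coercive, strictly convex functionals that are continuous on a domain with polyhedral closure, provided that some direction descends at every non-optimal point. We keep these assumptions and allow an arbitrary order, with damping factors that have an infinite sum for each direction. Convergence persists if the functional is continuously differentiable on each cell of a polyhedral partition, and under a weaker local condition that admits logarithmic potentials. In dimension at most three no smoothness is needed, whereas in dimension four one curved kink can destroy convergence. For strongly convex functionals with cellwise Lipschitz gradients, and directions that generate the tangent cones of the cells, we prove global linear convergence per round in every order. The constants depend only on the directions, the number of cells, and the condition number.

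## 1 Polyhedral Gauß–Seidel in Arbitrary Order

We want to compute the minimizer $x^*$ of a functional $J:\mathbb R^n\to\mathbb R\cup\{\infty\}$ by line searches along a finite set $\mathcal E=\{v_1,\dots,v_m\}$ of unit vectors. Write $\mathcal E^\pm=\mathcal E\cup-\mathcal E$ and $D=\overline{\operatorname{dom}J}$. Our basic assumptions are those of Gräser and Sander [4]:

(A1) $J$ is proper and strictly convex.

(A2) $J$ is coercive.

(A3) $J$ is lower semi-continuous.

(A4) $D$ is a polyhedron, and the restriction of $J$ to $\operatorname{dom}J$ is continuous.

(A5) Each $x\in\operatorname{dom}J\setminus\{x^*\}$ admits $v\in\mathcal E^\pm$ and $t>0$ with $J(x+tv)<J(x)$.

Let $\alpha(x,v)$ be the minimizer of $t\mapsto J(x+tv)$. Given $x^0\in\operatorname{dom}J$, indices $i_k\in\{1,\dots,m\}$, and damping factors $\omega_k\in[0,1]$, we study the iteration

$$x^{k+1}=x^k+\omega_k\,\alpha(x^k,v_{i_k})\,v_{i_k}.\tag{1}$$

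A *round* is a finite block of consecutive steps in which the damping factors of each direction add up to at least 1. Its length is not restricted. Let $\nu(k)$ be the largest number of disjoint rounds among the first $k$ steps. Then $\nu(k)\to\infty$ exactly when

$$\sum_{k:\,i_k=i}\omega_k=\infty\qquad\text{for } i=1,\dots,m.\tag{2}$$

For exact steps, (2) says that every direction occurs infinitely often.

**Remark.** Condition (2) is already necessary for $J(x)=\|x\|^2$ with the coordinate directions, $x^0=(1,\dots,1)$, and all $\omega_k<1$.

The main theorem of [4] gives convergence for the cyclic order with $\omega_k\ge\epsilon>0$. To go beyond it we use a local property of $J$. Let $F(x)$ denote the smallest face of $D$ containing $x$.

**Definition 1.** *Let $x\in\operatorname{dom}J$.*

1. *The point $x$ is* regular *if a neighborhood of $x$ in $D$ is covered by finitely many polyhedra $P_j\subset D$ containing $x$, and there are vectors $g_j$ with*
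$$J(y)-J(z)=\langle g_j,y-z\rangle+o(\|y-z\|)\qquad\text{as } y,z\to x\text{ in }P_j.$$
2. *A direction $v\in\mathcal E$ is* critical *at $x$ if $(J(y_l+t_lv)-J(y_l))/t_l\to0$ for some $y_l\to x$ in $\operatorname{dom}J$ and some $t_l\searrow0$.*
3. *The point $x$ is* balanced *if some $g\in\mathbb R^n$ is orthogonal to all directions critical at $x$ and satisfies $J(y)\ge J(x)+\langle g,y-x\rangle$ for all $y\in F(x)$.*

(B1) Every point of $\operatorname{dom}J$ is regular or balanced.

If $J$ is $C^1$ on each closed cell of a polyhedral partition of $D$, then all points are regular. The second alternative accommodates the infinite slopes of logarithmic potentials (Section 6.2).

**Theorem 1.** *Assume (A1)–(A5), condition (2), and at least one of the following:*

*(a) (B1) holds;*

*(b) $\dim D\le3$;*

*(c) there are infinitely many disjoint rounds of bounded length.*

*Then the iterates (1) converge to $x^*$ for every $x^0\in\operatorname{dom}J$.*

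Case (c) contains [4, Theorems 1 and 4], because $\lceil1/\epsilon\rceil$ sweeps form a round. The new cases are (a) and (b), which put no restriction on the order. The dimension in (b) is optimal.

**Theorem 2.** *For each $n\ge4$ there are $J$ and $\mathcal E$ satisfying (A1)–(A5), an initial iterate, and an order using every direction infinitely often, such that the exact iterates ($\omega_k=1$) do not converge and $J(x^k)\ge J(x^*)+1$ for all $k$. The functional is the maximum of two smooth, strongly convex functions on a cube.*

For a rate we need a quantitative form of piecewise smoothness. We write $T_{\mathcal C}(x)$ for the tangent cone of a polyhedron $\mathcal C$ at $x$, and call $\mathcal C$ an *$\mathcal E$-polyhedron* if each of its tangent cones is generated by a subset of $\mathcal E^\pm$. For a polyhedron with a vertex it suffices that every edge is parallel to a search direction [4, Corollary 4].

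(B2) The set $\operatorname{dom}J$ is the union of $\mathcal E$-polyhedra $\mathcal C_1,\dots,\mathcal C_N$, the *cells*, which have dimension $\dim D$ and disjoint relative interiors. On $\mathcal C_i$ we have $J=J_i$, where $J_i$ is $C^1$ near $\mathcal C_i$ and $\nabla J_i$ is $L$-Lipschitz on $\mathcal C_i$. The functional $J-\frac\mu2\|\cdot\|^2$ is convex, with $0<\mu\le L$.

**Theorem 3.** *Assume (B2). There are $C\ge1$ and $\rho\in(0,1)$, depending only on $\mathcal E$, $N$, and $L/\mu$, such that every sequence (1) satisfies*

$$\|x^k-x^*\|\le C\rho^{\nu(k)}\|x^0-x^*\|\qquad\text{for all }k\ge0.$$

No nondegeneracy is assumed. The constants are independent of the order, the lengths of the rounds, the positions and widths of the cells, the jumps of the gradient, and any linear term in $J$. They are not explicit, and they depend on $n$ through $\mathcal E$, so we do not claim mesh independence.

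A bound with this uniformity cannot come from a contraction of the energy in each sweep, even for the cyclic order.

**Example 1.** *Let $J(x)=\|x-e_2\|^2-Mx_3$ on the unit simplex in $\mathbb R^3$. Start at $e_1$ and minimize along $e_3-e_2$, $e_2-e_1$, $e_3-e_1$. The first and last steps are blocked, and the sweep ends at $e_2$. It lowers the energy by 2, while the initial energy error is at least $M$.*

The polyhedral Gauß–Seidel method goes back to Kornhuber and Krause [8] and to [4]. Gräser and Sander later extended the theory to subspace corrections and certain nonconvex energies [5], still for the cyclic order and without a rate.

Arbitrary orders are classically known as free steering. They were treated by Ostrowski [12] for quadratic functionals and by Schechter [14] for smooth convex ones. Tseng and Bertsekas [15] allowed slowly growing rounds in dual ascent. For products of projections in arbitrary order see [1, 6, 7]. In particular, Kirchheim, Kopecká, and Müller [7] show that an orbit of projections onto lines has small diameter if it loses little energy. Proposition 1 and Lemma 8 below are nonsmooth counterparts of that principle, and we share with that work the idea of an auxiliary function adapted to the admissible directions.

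Linear rates under bound constraints go back to Luo and Tseng [10], for almost cyclic orders. Lee and Yun [9] treat one additional equality constraint, with a safeguarded almost cyclic method that requires a coordinate strictly between its bounds. Mazumder and Wang [11] cycle through the vertices of a polytope and obtain a rate that depends on its facial distance. The last two papers give explicit constants, and [9] needs only quadratic growth, but all three concern smooth objectives and prescribed orders. Bolte and Pauwels [2] constructed non-convergent Gauß–Seidel sequences for a smooth function that is not strictly convex.

Section 2 collects facts about polyhedra. Theorems 1, 2, and 3 are proved in Sections 3, 4, and 5. Section 6 returns to the model problems of [4].

## 2 Polyhedral Domains and Their Edge Directions

A step along a direction that is not parallel to the affine hull of $D$ does nothing. In the proofs of Theorems 1 and 3 we therefore discard such directions and assume $\dim D=n$. Under (B2) the direction space of $D$ is spanned by a subset of $\mathcal E$. There are finitely many such spaces, so the reduction does not affect what the constants depend on. We write $B_r(x)$ and $\overline B_r(x)$ for open and closed balls.

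**Lemma 1.** *Assume (A1)–(A4) and let $x\in\operatorname{dom}J$.*

1. *The sets $D$ and $\operatorname{dom}J$ coincide near $x$.*
2. *If (A5) holds and $x\ne x^*$, there are $v\in\mathcal E$ and $\beta>0$ such that $J(y+\omega\alpha(y,v)v)\le J(y)-\omega\beta$ for all $y\in D$ near $x$ and all $\omega\in[0,1]$.*

*Proof.* By continuity, $J\le J(x)+1$ on $\operatorname{dom}J\cap B_r(x)$ for some $r>0$. Lower semi-continuity extends this bound to $D\cap B_r(x)$. This is the first claim (cf. [4, Lemma 3]).

Choose $v\in\mathcal E^\pm$ and $t>0$ with $J(x+2tv)<J(x)$. Then also $J(x+tv)<J(x)$. An inequality $\langle a,\cdot\rangle\ge b$ defining $D$ either has $\langle a,v\rangle\ge0$ or is strict at $x+tv$. Hence $y+tv\in D$ for all $y\in D$ near $x$. The first claim and continuity give $J(y+tv)\le J(y)-\beta$ for these $y$ and some $\beta>0$. Convexity along the line finishes the proof. □

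The rest of this section is needed only for Theorem 3. A face of a finitely generated cone is generated by the generators that it contains. Hence every facet of an $n$-dimensional $\mathcal E$-polyhedron is parallel to a hyperplane spanned by a subset of $\mathcal E$. Let $\mathcal N$ be the finite set of unit normals of such hyperplanes.

For $g=(g_1,\dots,g_N)\in(\mathbb R^n)^N$ put $\|g\|=\max_i\|g_i\|$. Let $\Lambda$ be the finite set of linear forms

$$g\mapsto\langle g_i,v\rangle,\qquad g\mapsto\langle g_i-g_j,v\rangle\qquad(v\in\mathcal E^\pm,\ 1\le i,j\le N).$$

**Lemma 2.** *There is $K\ge1$, depending only on $\mathcal E$ and $N$, with the following properties.*

*(a) For $a\in\mathcal N$ and $v\in\mathcal E$, either $\langle a,v\rangle=0$ or $|\langle a,v\rangle|\ge1/K$.*

*(b) A solvable system of equations $\langle a,z\rangle=b_a$ with normals from $\mathcal N$ and $|b_a|\le s$ has a solution of norm at most $Ks$.*

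*(c) A vector $w$ in the cone generated by a subset of $\mathcal E^\pm$ is a nonnegative combination of that subset with coefficient sum at most $K\|w\|$.*

*(d) For $G\in(\mathbb R^n)^N$ and $s>0$ there is $g$ with $\|g-G\|\le Ks$ such that $\lambda(g)=0$ for all $\lambda\in\Lambda$ with $|\lambda(G)|\le s$.*

*(e) For each $g$ there is $\hat g$ with $\|\hat g\|\le K$ such that, for all $\lambda\in\Lambda$, $\operatorname{sgn}\lambda(\hat g)=\operatorname{sgn}\lambda(g)$, and $|\lambda(\hat g)|\ge1$ unless $\lambda(g)=0$.*

*Proof.* Part (a) concerns finitely many numbers. For (b) and (d), apply the pseudo-inverses of the finitely many possible subsystems. For (c), Carathéodory's theorem reduces the claim to linearly independent generators. For (e), fix and rescale one representative of each of the finitely many sign patterns. □

The idea of replacing a vector by a bounded one with the same sign pattern is taken from Frank and Tardos [3]. The next lemma is a local Minkowski–Weyl decomposition that is insensitive to short edges.

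**Lemma 3.** *Let $\mathcal C$ be an $n$-dimensional $\mathcal E$-polyhedron, $s>0$, $S>Ks$, and $\operatorname{dist}(x,\mathcal C)\le s$. Suppose that each facet hyperplane of $\mathcal C$ has distance at most $s$ or at least $S$ from $x$. Then every $p\in\mathcal C$ can be written as*

$$p=p_0+\sum_vc_vv,\qquad\|p_0-x\|\le Ks,\qquad c_v\ge0,\qquad\sum_vc_v\le K\|p-p_0\|,$$

*where $p_0\in\mathcal C$ and the sum runs over directions $v\in\mathcal E^\pm$ with $p_0+tv\in\mathcal C$ for $0\le t\le S-Ks$.*

*Proof.* Let $P\supset\mathcal C$ be defined by the facet inequalities whose hyperplanes are within distance $s$ of $x$. Since $\mathcal C$ meets $B_S(x)$, the other inequalities hold throughout this ball. So $P$ and $\mathcal C$ coincide in $\overline B_S(x)$. By Lemma 2(b), each minimal face of $P$ contains a point $z_j\in\overline B_{Ks}(x)$. At these points $T_P(z_j)=T_{\mathcal C}(z_j)$.

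Let $V$ be the lineality space of $P$. The polyhedron $P\cap V^\perp$ is the convex hull of its vertices plus the cone generated by the directions $d$ of its unbounded edges [13, Theorem 18.5]. Therefore

$$P=\operatorname{conv}\{z_j\}+V+\sum_d\mathbb R_+d.$$

The space $V$ and each cone $V+\mathbb R_+d$ are faces of some $T_P(z_j)$, and so are generated by elements of $\mathcal E^\pm$. These elements are recession directions of $P$. Take $p_0\in\operatorname{conv}\{z_j\}$ from the displayed decomposition of $p$, and apply Lemma 2(c) to $p-p_0$. □

## 3 Convergence in Arbitrary Order

A *descent path* is a finite polygonal path in $\operatorname{dom}J$ whose segments are parallel to search directions and along which $J$ does not increase. Its *drop* is the difference of the values of $J$ at its ends. By convexity, joining consecutive iterates of (1) gives a descent path.

A long round might travel along a level set at almost no cost, trying each direction only where it is useless. The following result excludes this. It does not use (A5).

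**Proposition 1.** *Assume (A1)–(A4). Let $\gamma_j$ be descent paths in a fixed sublevel set of $J$ whose drops tend to zero. If (B1) holds, or $n\le3$, or the paths have a bounded number of segments, then $\operatorname{diam}\gamma_j\to0$.*

The proof occupies the next three subsections.

### 3.1 Limits of Descent Paths

Suppose that the conclusion fails. The sublevel set is compact and $J$ is continuous on it. After passing to a subsequence, the paths converge in the Hausdorff metric to a compact connected set $\Omega\subset\operatorname{dom}J$ with more than one point. In particular, $\Omega$ is uncountable. Since $J$ is constant on $\Omega$, strict convexity shows that

$$\text{every line contains at most two points of }\Omega.\tag{3}$$

If the number of segments is bounded, then $\Omega$ is a finite union of segments, contradicting (3). In the other two cases we look for quantities that descent paths almost conserve.

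**Definition 2.** *An* invariant *at $x$ is a continuous map $\sigma:D\cap\overline B_r(x)\to\mathbb R^d$, for some $r>0$, such that*

$$\|\sigma(y)-\sigma(z)\|\le C_\sigma\,(J(y)-J(z))\tag{4}$$

*whenever a descent path in $\overline B_r(x)$ leads from $y$ to $z$. The constant $C_\sigma$ must not depend on the path.*

It suffices to verify (4) on the pieces of a subdivision of each segment. If $v$ is not critical at $x$, then $|J(y)-J(z)|\ge c\|y-z\|$ for some $c>0$ and all segments $[y,z]\subset D$ near $x$ that are parallel to $v$. This follows by subdividing a monotone segment into short pieces, or directly from Definition 1. Thus only the critical directions need attention.

**Lemma 4.** *If $\sigma$ is an invariant at $x\in\Omega$, then there are points $z\in\Omega\setminus\{x\}$ arbitrarily close to $x$ with $\sigma(z)=\sigma(x)$.*

*Proof.* Let $0<s\le r$ with $2s<\operatorname{diam}\Omega$, and choose $y_j\in\gamma_j$ with $y_j\to x$. For large $j$ the path $\gamma_j$ is not contained in $\overline B_s(x)$. Follow it forward or backward from $y_j$ to the first point $z_j$ at distance $s$ from $x$. By (4), $\sigma(z_j)-\sigma(y_j)\to0$. Any accumulation point $z$ of $(z_j)$ lies in $\Omega$ and satisfies $\|z-x\|=s$ and $\sigma(z)=\sigma(x)$. □

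### 3.2 Regular and Balanced Points

**Lemma 5.** *Under (B1) the set $\Omega$ cannot exist.*

*Proof.* Choose $x\in\Omega$ at which the fewest defining inequalities of $D$ are active. Nearby points of $\Omega$ have the same active set and so lie in $F(x)$.

Suppose that $x$ is regular. Let $\sigma(y)=J'(x;y-x)$ be the directional derivative, which equals $\langle g_j,y-x\rangle$ on $P_j$. Choose $\kappa>0$ such that all nonzero numbers $|\langle g_j,v\rangle|$, $v\in\mathcal E$, are at least $2\kappa$. Choose $r$ such that $J-\sigma$ is $\kappa$-Lipschitz on each $P_j\cap\overline B_r(x)$ and these sets cover $D\cap\overline B_r(x)$.

Split a descent path in this ball into segments $[y,z]$ that each lie in one $P_j$. On such a segment, either $\sigma(y)=\sigma(z)$ or $|\sigma(y)-\sigma(z)|\ge2\kappa\|y-z\|$. In both cases $|\sigma(y)-\sigma(z)|\le2|J(y)-J(z)|$. So $\sigma$ is an invariant.

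Suppose instead that $x$ is balanced, and let $\sigma(y)=\langle g,y-x\rangle$. This function is Lipschitz and is constant along critical directions, so it is again an invariant.

In both cases strict convexity gives $J(z)>J(x)+\sigma(z)$ for all $z\in F(x)\setminus\{x\}$ near $x$. But Lemma 4 provides such a point with $\sigma(z)=0$ and $J(z)=J(x)$. □

### 3.3 Three Dimensions

Without smoothness the level surface may have a curved ridge. In three dimensions, different critical directions can then be used cheaply only in different strips beside the ridge. We construct an invariant by sliding across these strips one at a time.

**Lemma 6.** *If $n\le3$, the set $\Omega$ cannot exist.*

*Proof.* We may assume $n=3$, by adding variables $x'$ and the term $\|x'\|^2$. We may also assume that no two search directions are parallel.

*Step 1: Choice of a point.* For $x\in\Omega$ let $W$ be the direction space of $F=F(x)$, and let $\partial_FJ(x)\subset W$ be the subdifferential of $J|_F$. Call $x$ exceptional if

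1. $\dim F\le1$, or $x$ minimizes $J$ on $F$; or
2. $x$ minimizes $J$ on $x+(W\cap\operatorname{span}\{v,v'\})$ for two different $v,v'\in\mathcal E$; or
3. $\partial_FJ(x)$ spans $W$.

Finitely many points are of the first kind, by (3) and strict convexity. For the remaining points of the second kind, the intersection is a hyperplane of $W$. For fixed $F,v,v'$ there are at most two such points. Indeed, three would lie on different parallel hyperplanes, and the middle hyperplane would meet the segment between the outer points at a lower energy.

At a point of the third kind, the normal cone of $\{y\in F: J(y)\le J(x)\}$ has interior in $W$. These interiors are disjoint for different points of $\Omega\cap F$, so there are countably many such points. Hence we can fix a non-exceptional $x\in\Omega$.

Choose $\tau\in W\setminus\{0\}$ orthogonal to $\partial_FJ(x)$, and $u\in W$ with $J'(x;-u)<0$. On $W$, the function $J'(x;\cdot)$ is the support function of $\partial_FJ(x)$, so it is unchanged by adding multiples of $\tau$. Complete $\tau,u$ to a basis by a vector $w$, and use coordinates

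$$y=x+s\tau+aw+hu.$$

Near $x$, the set $D$ is either the whole space or, for a suitable sign of $w$, the half-space $a\ge0$.

For $d\in W$ and fixed small $t>0$, the quotient $(J(y+td)-J(y))/t$ is continuous at $y=x$ on $D$, by Lemma 1. These quotients are monotone in $t$. This has two consequences. First, a critical direction $v\in W$ satisfies $J'(x;\pm v)\ge0$. Second, there is $c>0$ such that for every $\eta>0$ and all sufficiently small $r$,

$$|\langle g,\tau\rangle|\le\eta,\qquad\langle g,u\rangle\ge c\qquad\text{for all }y\in D\cap\overline B_r(x),\ g\in\partial J(y).\tag{5}$$

*Step 2: The critical directions.* If all critical directions are parallel to $\tau$, then the projection along $\tau$ is an invariant. This contradicts Lemma 4 and (3).

So let $v$ be any critical direction not parallel to $\tau$. Then $v\notin\operatorname{span}\{\tau,u\}$, since otherwise one of $J'(x;\pm v)$ would be negative. Moreover, $\tau\notin\operatorname{span}\{v,v'\}$ for every other $v'\in\mathcal E$. Otherwise this plane would equal $\operatorname{span}\{v,\tau\}$. Its intersection with $W$ would be $\mathbb R\tau$ if $F$ is a facet, and the whole plane if $F=D$. In both cases $J'(x;\cdot)\ge0$ on the intersection, and $x$ would be exceptional.

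It follows that no critical direction is parallel to $\tau$, and that after rescaling and reordering the critical directions are

$$d_j=\lambda_j\tau+w+p_ju,\qquad p_1>p_2>\dots>p_l.$$

*Step 3: The strips.* Call $y\in D\cap\overline B_r(x)$ *$j$-flat* if $|\langle g,d_j\rangle|\le\eta$ for some $g\in\partial J(y)$. By (5), the ratio $\kappa=\langle g,w\rangle/\langle g,u\rangle$ then satisfies $|\kappa+p_j|\le\eta(1+|\lambda_j|)/c$.

Let $y$ be $i$-flat and $y'$ be $j$-flat, with $i<j$. Denote their energies by $\ell,\ell'$ and their ratios by $\kappa,\kappa'$. For small $\eta$ we have $\kappa'-\kappa\ge(p_i-p_j)/2$. Divide the inequalities

$$\ell'-\ell\ge\langle g,y'-y\rangle,\qquad\ell-\ell'\ge\langle g',y-y'\rangle$$

by $\langle g,u\rangle$ and $\langle g',u\rangle$, respectively, and add them. The terms in $h$ cancel, and we obtain

$$(\kappa'-\kappa)(a-a')\le\frac{2\eta}c|s-s'|+\frac1c|\ell-\ell'|.$$

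We can therefore fix $\eta$, and then $r$, such that

$$a-a'\le\epsilon|s-s'|+M|\ell-\ell'|\tag{6}$$

for all such pairs, with constants $M$ and $\epsilon$ satisfying $\epsilon\max_j|\lambda_j|\le1/2$.

Let $A$ bound $|a|$ on $\overline B_r(x)$. For $1\le j<l$, let $b_j(s,\ell)$ be the supremum of $-A$ and of the numbers

$$a'-\epsilon|s-s'|-M|\ell-J(y')|,\qquad y'\text{ being $i$-flat for some }i\le j.$$

These functions are Lipschitz, with constant $\epsilon$ in $s$, and $b_1\le\dots\le b_{l-1}$. Put $b_0=-\infty$ and $b_l=\infty$. By (6), every $j$-flat point $y$ has $(y,J(y))$ in the strip

$$S_j=\{(y,\ell)\in\mathbb R^3\times\mathbb R:\ b_{j-1}(s,\ell)\le a\le b_j(s,\ell)\}.$$

*Step 4: The invariant.* For fixed $\ell$ and $1\le j<l$, the function $a-b_j(s,\ell)$ increases at a rate of at least $1/2$ along every $d_i$. Hence there is a unique $t_j(y,\ell)$ for which $(y-t_jd_{j+1},\ell)$ lies on the graph $a=b_j$, and $t_j$ is Lipschitz. Define

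$$\Phi_j(y,\ell)=(y-\max\{t_j,0\}d_{j+1},\ell),\qquad\pi(y,\ell)=y-ad_1,\qquad\Psi=\pi\circ\Phi_1\circ\dots\circ\Phi_{l-1}.$$

The map $\Psi$ is Lipschitz. On $S_j$, all $\Phi_i$ with $i\ge j$ act as the identity. The next map in the composition sends a point along $d_j$ to the graph of $b_{j-1}$, or to the plane $a=0$ if $j=1$. Thus on $S_j$ the map $\Psi$ is a Lipschitz function of $(y-ad_j,\ell)$.

We claim that $\sigma(y)=\Psi(y,J(y))$ is an invariant. Where the slope of $J$ along a descent path is bounded away from zero, (4) follows from the Lipschitz continuity of $\Psi$. After shrinking the ball, this covers the non-critical directions.

Consider a segment parallel to $d_j$. Its inner points are interior points of $\operatorname{dom}J$, where subgradients of the restriction of $J$ to the line extend to subgradients of $J$. By convexity, the segment splits into at most two pieces on which the slope along $d_j$ has modulus at least $\eta$, and at most one piece whose inner points are $j$-flat. On the last piece $y-ad_j$ is constant and $(y,J(y))\in S_j$. So (4) holds there too, and the claim follows.

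Finally, fix $\ell=J(x)$. A fiber of $\pi$ is a line parallel to $d_1$. A line parallel to any $d_i$ meets the graph of $b_j$ once. Its preimage under $\Phi_j$ is therefore contained in the union of that line and one line parallel to $d_{j+1}$. Consequently each fiber of $\Psi(\cdot,\ell)$ is covered by finitely many lines. By (3), only finitely many $z\in\Omega$ satisfy $\sigma(z)=\sigma(x)$. This contradicts Lemma 4. □

This completes the proof of Proposition 1.

### 3.4 Convergence

*Proof of Theorem 1.* The energies $J(x^k)$ decrease to a limit $J_\infty$. Select infinitely many disjoint rounds, of bounded length in case (c). Their drops tend to zero, and by Proposition 1 so do their diameters. Along a subsequence, all iterates of these rounds therefore converge to one point $x\in\operatorname{dom}J$ with $J(x)=J_\infty$.

If $x\ne x^*$, take $v$ and $\beta$ from Lemma 1. In each late round of the subsequence, the steps along $v$ lower the energy by at least $\beta$ in total. This is impossible, so $J_\infty=J(x^*)$. The bounded sequence $(x^k)$ then has $x^*$ as its only accumulation point. □

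**Remark.** The same proof works if the threshold 1 in the definition of a round is replaced by a fixed $\epsilon>0$. It also allows arbitrary steps that do not increase $J$ between the selected rounds. Theorem 1 therefore tolerates coarse grid corrections, as does the result of [4].

## 4 A Curved Kink in Four Dimensions

The idea is to let two points in the plane overtake each other along a spiral, with the energy determined by the outer one.

*Proof of Theorem 2.* It suffices to treat $n=4$. Further variables $x'$ can be added with the energy $\|x'\|^2$, the coordinate directions, and the initial value zero.

*The functional.* Identify $\mathbb R^2$ with $\mathbb C$ and put $\beta=\pi/(2\ln2)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[1,3/2]$, and compactly supported in $(1/2,2)$. Define $T(0)=0$ and

$$T(z)=\chi(|z|)\Big(2-\frac1{|z|}\Big)e^{\mathrm i\beta\ln|z|}\frac z{|z|},\qquad z_k=\Big(1+\frac1k\Big)e^{\mathrm i\beta\ln k}\quad(k\ge2).$$

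Then $T$ is smooth with compact support, $|T(z)|\le|z|$, and $T(z_k)=z_{k+1}$. For $p,q\in[-2,2]^2$ set

$$H(p,q)=|q|^2+\kappa|p-T(q)|^2,\qquad J(p,q)=\max\{H(p,q),H(q,p)\},$$

and let $J=\infty$ elsewhere. The constant $\kappa>0$ will be small.

For small $\kappa$, the second derivative of $H$ in a direction $(\xi,\zeta)$ is at least $|\zeta|^2+2\kappa|\xi-T'(q)\zeta|^2$ on the cube. Hence $H$ and $J$ are strongly convex there. So (A1)–(A4) hold, with $x^*=0$ and $J(x^*)=0$. Since $|z_k|^2-|z_{k+1}|^2\ge k^{-2}$ and $|z_k-z_{k+2}|=O(1/k)$, we can also arrange that

$$|z_k|^2>|z_{k+1}|^2+\kappa|z_k-z_{k+2}|^2\qquad\text{for all }k\ge2.\tag{7}$$

*The directions.* Let $\mathcal E$ consist of the four coordinate vectors and the eight vectors $(e_i,\pm e_j)/\sqrt2$, $i,j\in\{1,2\}$. We verify (A5) at $(p,q)\ne0$.

If only one branch of the maximum is active, its derivative toward the origin is negative. Then some coordinate can be moved toward zero with negative derivative.

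If both branches are active, put $S=|p|+|q|$. Then $\big||p|^2-|q|^2\big|\le\kappa S^2$, so $|p|,|q|\ge S/3$ for $\kappa\le1/3$. The gradients of the branches differ from $(0,2q)$ and $(2p,0)$ by $O(\kappa S)$. Let $p_i$ and $q_j$ be components of $p$ and $q$ of largest modulus. The direction $-(\operatorname{sgn}(p_i)e_i,\operatorname{sgn}(q_j)e_j)$ is feasible, and both branches have derivative at most $-\sqrt2S/3+O(\kappa S)$ along it. This is negative for small $\kappa$, uniformly in $(p,q)$.

*The order.* Fix $q=z_{k+1}$ and put $p^*=z_{k+2}$. As functions of $p$, the two branches are

$$f_1(p)=|z_{k+1}|^2+\kappa|p-p^*|^2,\qquad f_2(p)=H(z_{k+1},p).$$

By (7), $f_1>f_2$ on a small square centered at $p^*$. So $p^*$ minimizes $f=\max\{f_1,f_2\}$.

The two coordinate directions satisfy (A5) for $f$. This is clear where $f_2$ is inactive. Where it is active, we have $f_2(p)\ge f_1(p^*)>f_2(p^*)$. By convexity, $\partial_if_2(p)(p_i^*-p_i)<0$ for some $i$, and moving $p_i$ toward $p_i^*$ lowers both branches.

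By Theorem 1(c), alternating exact steps in the two coordinates of $p$ enter the small square. Two more steps reach $p^*$ exactly. Thus finitely many steps lead from $(z_k,z_{k+1})$ to $(z_{k+2},z_{k+1})$, and by symmetry on to $(z_{k+2},z_{k+3})$.

Starting at $(z_2,z_3)$, we visit $(z_k,z_{k+1})$ for every even $k$. By (7), $J$ is differentiable at this point, with value $|z_k|^2>1$ and gradient $(2z_k,0)$. For $k=2^l$ the argument of $z_k$ is $l\pi/2$. At these visits we insert the steps along all $(e_i,\pm e_j)$ with $e_i\perp z_k$. They do not move the iterate.

Now every direction is used infinitely often. The energy stays above 1, and the iterates accumulate at every point $(z,z)$ with $|z|=1$. □

## 5 A Uniform Linear Rate

Assume (B2) and divide $J$ by $\mu$, so that $\mu=1\le L$. With $K$ from Lemma 2, put

$$\delta=\frac1{80K^2L}.$$

All constants in this section depend only on $\mathcal E$, $N$, and $L$.

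### 5.1 A Local Splitting of the Energy

At a suitable scale, each slope of $J$ is either negligible or dominant. We collect the dominant slopes in a piecewise affine function.

**Lemma 7.** *There is a constant $\theta\in(0,1)$ such that for all $x\in D$ and $R>0$ some $r\in[\theta R,R]$ has the following properties. Here $U=D\cap\overline B_r(x)$, and a cell is called near if it meets $U$.*

1. *The distance from $x$ to any cell, and to any facet hyperplane of a cell, is at most $\delta r$ or at least $r/\delta$.*
2. *There are $g$ and $\hat g$, related as in Lemma 2(e), and continuous functions $\sigma,\hat\sigma$ on $U$ that are affine with gradients $g_i,\hat g_i$ on each near cell $\mathcal C_i$. The function $\hat\sigma$ is convex. Each $\langle g_i,v\rangle$, $v\in\mathcal E$, is zero or has modulus at least $4Lr$.*
3. *We have $\|\nabla J_i-g_i\|\le2Lr$ on $\mathcal C_i\cap U$. The remainder $q=J-\sigma$ satisfies $q(y)\ge q(x)+r^2/4$ for all $y\in U$ with $\|y-x\|=r$.*

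*Proof.* Let $z_i$ be the point of $\mathcal C_i$ closest to $x$, and let $G_i=\nabla J_i(z_i)$. Call $\mathcal C_i\cap\mathcal C_j$ an interface if it has dimension $n-1$.

Consider the distances from $x$ to all cells, facet hyperplanes of cells, and interfaces, together with the numbers $|\lambda(G)|$, $\lambda\in\Lambda$. Their count is bounded by some $M=M(\mathcal E,N)$. The $M+1$ intervals $(\delta r,r/\delta)$ with $r=\delta^{2l}R$, $0\le l\le M$, are disjoint. Choose $r$ such that its interval contains none of these numbers. This gives property 1 with $\theta=\delta^{2M}$.

By Lemma 2(d) there is $g$ with $\|g-G\|\le K\delta r$ and $\lambda(g)=0$ whenever $|\lambda(G)|\le\delta r$. For every other $\lambda\in\Lambda$, the number $\lambda(g)$ has the sign of $\lambda(G)$, and

$$|\lambda(g)|\ge r/\delta-2K\delta r\ge4Lr.$$

Choose $\hat g$ by Lemma 2(e).

Let $\mathcal C_i\cap\mathcal C_j$ be an interface meeting $B_{2r}(x)$, with unit normal $a$ pointing into $\mathcal C_j$. It contains a point $z\in\overline B_{\delta r}(x)$. Since $J$ is continuous and convex, $\nabla J_j-\nabla J_i$ is a nonnegative multiple of $a$ in the relative interior of the interface, and hence also at $z$. Its value at $z$ differs from $G_j-G_i$ by at most $4L\delta r<r/\delta$. By the choice of $r$ and $g$, all $v\in\mathcal E^\pm$ therefore satisfy

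$$\langle g_j-g_i,v\rangle=0\ \text{ if }\langle a,v\rangle=0,\qquad\langle g_j-g_i,v\rangle\ge0\ \text{ if }\langle a,v\rangle>0.$$

The same relations hold for $\hat g$. Both $a^\perp$ and $\mathbb R^n$ are spanned by search directions. So $g_j-g_i$ and $\hat g_j-\hat g_i$ are nonnegative multiples of $a$.

The two piecewise constant vector fields given by $g$ and $\hat g$ thus have no tangential jumps. Their distributional curls vanish on the convex open set $\operatorname{int}D\cap B_{2r}(x)$. Hence they are gradients of Lipschitz functions $\sigma$ and $\hat\sigma$, which extend continuously to $U$. The slope of $\hat\sigma$ is nondecreasing along each segment that passes between cells only transversally through relative interiors of interfaces. Such segments are dense, so $\hat\sigma$ is convex. This proves property 2.

For $y\in\mathcal C_i\cap U$ we have $\|z_i-x\|\le\delta r$, and hence

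$$\|\nabla J_i(y)-g_i\|\le L(1+\delta)r+K\delta r\le2Lr.$$

In particular $q$ is $2Lr$-Lipschitz on $U$. If $\|y-x\|=r$, strong convexity on $\mathcal C_i$ gives

$$\begin{aligned}q(y)&\ge q(z_i)+\langle G_i-g_i,y-z_i\rangle+\tfrac12\|y-z_i\|^2\\&\ge q(x)+\big(\tfrac12(1-\delta)^2-2L\delta-2K\delta\big)r^2\ \ge\ q(x)+r^2/4.\end{aligned}$$

□

Split a descent path in $U$ into segments that each lie in one cell. A segment in $\mathcal C_i$, traversed in the direction $v\in\mathcal E^\pm$, is *level* if $\langle g_i,v\rangle=0$ and *steep* otherwise. Let a dot denote the derivative with respect to arc length. Lemma 7 and $\dot J\le0$ give $|\dot q|\le2Lr$ on all segments, and

$$\begin{aligned}&\dot q=\dot J\le0,&&\dot{\hat\sigma}=0&&\text{on level segments},\\&\dot J\le-2Lr,&&\dot{\hat\sigma}\le-1&&\text{on steep segments}.\end{aligned}\tag{8}$$

### 5.2 Truncated Dissipation

In view of Example 1, we measure progress by the *truncated dissipation*

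$$\mathcal W_R(\gamma)=\int_\gamma\min\{|\dot J|,R\}\,ds$$

instead of the drop. It is additive in the path and nondecreasing in $R$. We need three estimates for it.

**Lemma 8.** *A descent path $\gamma$ that reaches distance $R$ from its initial point has $\mathcal W_R(\gamma)\ge\theta^2R^2/(8L)$.*

*Proof.* Apply Lemma 7 at the initial point, and follow the path until it first reaches distance $r$. Along this part $q$ increases by at least $r^2/4$. By (8),

$$|\dot q|\le\min\{|\dot J|,2Lr\}\le2L\min\{|\dot J|,R\}.$$

Integrate and use $r\ge\theta R$. □

**Lemma 9.** *Let $A=20KL/\theta$. A descent path $\gamma$ starting in $\overline B_R(x^*)$ stays in $B_{AR}(x^*)$ and has $\mathcal W_R(\gamma)\le5LA^2R^2$.*

*Proof.* Apply Lemma 7 at $x^*$ with $AR$ in place of $R$, so that $20KLR\le r\le AR$.

Let $\mathcal C_i$ contain $x^*$, and let $v\in\mathcal E^\pm\cap T_{\mathcal C_i}(x^*)$. Optimality gives $\langle\nabla J_i(x^*),v\rangle\ge0$, so $\langle g_i,v\rangle\ge-2Lr$. By property 2, this forces $\langle g_i,v\rangle\ge0$ and $\langle\hat g_i,v\rangle\ge0$. These directions generate the tangent cones, so $x^*$ is a local minimizer of $\hat\sigma$. By convexity it minimizes $\hat\sigma$ on $U$.

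Consider any initial part of $\gamma$ that lies in $U$. Since $\hat\sigma$ is $K$-Lipschitz, (8) shows that its steep segments have total length at most $KR$. Only on these can $q$ increase. Along this part we therefore have

$$q-q(x^*)\le2Lr(R+KR)\le r^2/5.$$

By property 3, the path never reaches distance $r$ from $x^*$.

The oscillation of $q$ on $U$ is at most $4Lr^2$. So the level segments contribute at most $4Lr^2+2LrKR$ to $\mathcal W_R(\gamma)$. The steep segments contribute at most $KR^2$. The sum is at most $5Lr^2$. □

**Lemma 10.** *There is a constant $c>0$ such that the path $\gamma$ of any round starting at a point $x$ with $\|x-x^*\|\ge R$ has $\mathcal W_R(\gamma)\ge cR^2$.*

*Proof.* Apply Lemma 7 at $x$ with $\delta R$ in place of $R$, so that $\theta\delta R\le r\le\delta R$. We first find one direction that is feasible and descends throughout $U$.

Let $p$ minimize $J$ on $U$, and let $\mathcal C_i$ contain $p$. Lemma 3, with $s=\delta r$ and $S=r/\delta$, gives

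$$p=p_0+\sum_vc_vv,\qquad\|p_0-x\|\le K\delta r\le r/80,\qquad\sum_vc_v\le2Kr.$$

We have $d:=\|p_0-x^*\|\ge4R/5$ and $J(p_0)-J(x^*)\ge d^2/2$. A move of length $r/2$ from $p_0$ toward $x^*$ stays in $U$. By convexity it lowers $J$ by at least $rd/4\ge rR/5$. Hence

$$\langle\nabla J_i(p_0),p-p_0\rangle\le J(p)-J(p_0)\le-rR/5.$$

So one of the directions $v$ in the sum satisfies

$$\langle\nabla J_i(p_0),v\rangle\le-\frac R{10K},\qquad p_1:=p_0+\frac r2v\in\mathcal C_i\cap U.\tag{9}$$

Every facet hyperplane of $D$ is a facet hyperplane of some cell. If it meets $\overline B_r(x)$, it is therefore within distance $(K+1)\delta r$ of $p_0$. Since $p_1\in D$, its inner unit normal $a$ satisfies $\langle a,v\rangle\ge-2(K+1)\delta>-1/K$. By Lemma 2(a), $\langle a,v\rangle\ge0$. Thus a ray in the direction $v$ from any point of $U$ stays in $D$ as long as it stays in $\overline B_r(x)$.

Let $\mathcal C_j$ be any near cell, and take $z_j\in\mathcal C_j\cap\overline B_{\delta r}(x)$. The vectors $\hat g_j$ and $\hat g_i$ are subgradients of $\hat\sigma$ at $z_j$ and $p_1$, so $\langle\hat g_j-\hat g_i,p_1-z_j\rangle\le0$. It follows that

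$$\langle\hat g_j-\hat g_i,v\rangle\le\frac2r\cdot2K\|p_0-z_j\|\le8K^2\delta<1.$$

By Lemma 2(e), this implies $\langle g_j-g_i,v\rangle\le0$. Together with (9) and property 3, we obtain

$$\langle\nabla J_j(y),v\rangle\le-\frac R{10K}+4Lr\le-\frac R{20K}\qquad\text{for all }y\in\mathcal C_j\cap U.\tag{10}$$

If $\gamma$ reaches distance $r/2$ from $x$, Lemma 8 gives $\mathcal W_R(\gamma)\ge\mathcal W_{r/2}(\gamma)\ge\theta^2r^2/(32L)$.

Otherwise, at each iterate of the round, the exact step along $\pm v$ points in the direction $v$ and has length at least $r/2$. The damping factors add up to at least 1, so the round travels a total length of at least $r/2$ in this direction. Then (10) gives $\mathcal W_R(\gamma)\ge rR/(40K)$. In both cases the claim follows from $r\ge\theta\delta R$. □

### 5.3 Linear Convergence

*Proof of Theorem 3.* We may assume $x^0\ne x^*$. Suppose that some iterate lies in $\overline B_R(x^*)$, and put $R'=R/(2A)$. By Lemma 9, all later steps together have $\mathcal W_R\le5LA^2R^2$. By Lemma 10, each round starting at distance at least $R'$ from $x^*$ has

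$$\mathcal W_R\ge\mathcal W_{R'}\ge\frac{cR^2}{4A^2}.$$

Let $\nu_0=\lfloor20LA^4/c\rfloor+1$. Among any $\nu_0$ disjoint later rounds, one must start in $B_{R'}(x^*)$. From then on, Lemma 9 keeps all iterates in $B_{R/2}(x^*)$. Induction, starting from $R=\|x^0-x^*\|$, yields

$$\|x^k-x^*\|\le A\,2^{-\lfloor\nu(k)/\nu_0\rfloor}\|x^0-x^*\|.$$

This is the assertion, with $C=2A$ and $\rho=2^{-1/\nu_0}$. □

## 6 Applications

We revisit the three problem classes of [4, Section 5]. Throughout, $J_0(x)=\frac12\langle Qx,x\rangle-\langle f,x\rangle$ with $Q$ symmetric and positive definite. Directions are given without normalization.

### 6.1 Bound and Simplex Constraints

Let $J$ be the restriction of $J_0$ to an $\mathcal E$-polyhedron. Examples are boxes with the coordinate directions, and products of Gibbs simplices with their edge directions. Another is

$$\Big\{x:\ \sum_ix_i=b,\ \ l\le x\le u\Big\}$$

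with the directions $e_i-e_j$. Indeed, a vector $w$ with zero sum is a nonnegative combination of those $e_i-e_j$ for which $w_i>0>w_j$.

Theorem 3 applies with $N=1$. The rate per round depends only on $\mathcal E$ and the condition number of $Q$. It is the same for all loads, obstacles, and orders.

### 6.2 Allen–Cahn Energies with a Logarithmic Potential

Let $D$ be a product of Gibbs simplices, and let $\mathcal E$ consist of their edge directions $e_i-e_j$. Consider

$$J(x)=J_0(x)+\sum_i\vartheta_i\,x_i\ln x_i\qquad(x\in D),$$

with $\vartheta_i>0$. Assumptions (A1)–(A5) hold by [4, Section 5.2 and Lemma 5].

**Corollary 1.** *For this functional, every sequence (1) satisfying (2) converges to $x^*$. Moreover, $\|x^k-x^*\|=O(\rho^{\nu(k)})$ for some $\rho<1$ depending only on $J$.*

*Proof.* We show that every $x\in D$ is balanced. Put $g_i=(Qx-f)_i+\vartheta_i(1+\ln x_i)$ if $x_i>0$, and $g_i=0$ otherwise. Then $g$ is a subgradient at $x$ of the restriction of $J$ to $F(x)$.

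Let $v=e_i-e_j$. If $x_i=x_j=0$, then $\langle g,v\rangle=0$. If exactly one of $x_i,x_j$ vanishes, the difference quotients along $v$ tend to infinity in modulus, so $v$ is not critical. If both are positive, the quotients tend to $\langle g,v\rangle$, so $v$ is critical only if this number is zero. Theorem 1(a) now gives convergence.

All components of $x^*$ are positive, since otherwise some edge direction would have slope $-\infty$ there. Fix $0<t<\min_ix_i^*$. The restriction of $J$ to $\{x\in D: x_i\ge t\text{ for all }i\}$ satisfies (B2). For large $k$ this set contains the sublevel set $\{J\le J(x^k)\}$. From then on, the steps for $J$ and for its restriction agree, and Theorem 3 applies. □

### 6.3 Discontinuous Galerkin Energies

Quadrature with positive weights $w_l$ leads to

$$J(x)=J_0(x)+\sum_lw_l\,\Phi(\langle B_l,x\rangle).$$

Let $J$ be proper. Assume that $\Phi$ is convex, that its domain is a closed interval, and that it is Lipschitz on bounded parts of this interval. The kinks of $\Phi$ may be dense.

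Add coordinate vectors to the list of the $B_l$ until it spans $\mathbb R^n$. Let $\mathcal E$ contain a spanning vector of every line that is an intersection of hyperplanes $B_l^\perp$.

**Corollary 2.** *For this functional, every sequence (1) satisfying (2) converges to $x^*$. If $\operatorname{dom}\Phi$ splits into finitely many intervals on each of which $\Phi'$ is Lipschitz, then the estimate of Theorem 3 holds, with constants independent of the positions and sizes of the jumps of $\Phi'$.*

*Proof.* Assumptions (A1)–(A4) are immediate. A cone defined by sign conditions on some of the forms $\langle B_l,\cdot\rangle$ is a union of pointed cones defined by sign conditions on all of them. The extreme rays of these cones are spanned by elements of $\mathcal E^\pm$. So every such cone is generated by a subset of $\mathcal E^\pm$.

Given $x\in D$, subdivide $D$ according to the signs of the numbers $\langle B_l,y-x\rangle$. The difference quotients of $\Phi$ on one side of a point converge to the one-sided derivative there. Hence $x$ is regular, and $J'(x;\cdot)$ is linear on the tangent cone at $x$ of each piece. If $x\ne x^*$, then $J'(x;x^*-x)<0$, so some generator of one of these cones is a descent direction. This proves (A5), and Theorem 1(a) applies.

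Under the additional assumption, the cells cut out of $D$ by the break points of $\Phi$ satisfy (B2), because their tangent cones are defined by sign conditions. □
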